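# Optimal Dynamic Programs for Loss Augmented Inference in Sequence Labeling SVMs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Training a sequence labeling SVM by slack rescaling requires maximizing the product of a chain score and a Hamming-type loss. For $T$ sites and $N$ labels, the standard exact algorithm takes $O(T^2N^2)$ time, which amounts to one Viterbi pass per loss value. We ask whether these two costs have to multiply. The answer depends on the order $\ell$ of the chain. For $\ell=1$ we give a simple exact algorithm with running time $O(T^2N+TN^3)$ and prove that the smallest pure dynamic program has size $\Theta(T^2N+TN^2\min\{T,N\})$. For every fixed $\ell\ge2$ no such saving exists, and the optimal size is $\Theta(T^2N^{\ell+1})$. The lower bounds are unconditional and allow multiplication by positive constants. Outside pure dynamic programming, we combine the first-order saving with subcubic $(\max,+)$ matrix multiplication and obtain randomized time $\tilde O(T^{1.999}N^{0.999}+TN^{2.998})$ for $N\le T$.**

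***Index Terms*—Inference, label sequence learning, slack rescaling, margin rescaling, Hamming loss, dynamic programming, tropical circuits, lower bounds.**

## I. Introduction

Although prediction in a chain model takes a single pass of Viterbi's algorithm, training the model can require much more expensive inference. A structural SVM repeatedly searches for an output that has both a high score and a high loss [1]. The two quantities are added in *margin rescaling* and multiplied in *slack rescaling*. The product does not decompose over the sites, which has motivated approximations and search procedures built on margin rescaling oracles [2], [3].

Bauer, Görnitz, Biegler, Müller, and Kloft [4] solved both problems exactly for every function of the Hamming loss. Their *Loss Augmented Viterbi* algorithm attaches an error counter to each state and takes $O(T^2N^2)$ time on a first-order chain. The later message passing framework [5] has the same cost on such chains, and cost $O(T^2N^{\ell+1})$ at order $\ell$. Each bound is the cost of ordinary decoding times the number of loss values.

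In this paper, we determine when this product is necessary. At order one it can be reduced by a factor of order $\min\{N,T/N\}$, for arbitrary real scores and all $N\le T$. In particular, inference is linear in the number of labels whenever $N\le\sqrt T$. We prove that no pure dynamic program saves more, and that at higher orders none saves more than a constant factor. We also show that the first-order saving can be combined with the recent subcubic $(\max,+)$ product of Alman and Vassilevska Williams [6].

Several ingredients have precedents. Our blocking is a $(\max,+)$ counterpart of the sequentially semiseparable representation of matrices [7], and detours in layered graphs are contracted to single arcs in [8]. Sampling vertices to split long paths goes back to [9] and was combined with convolutions of matrix sequences in [10]. The counting arguments in our lower bounds descend from those of Schnorr [11] and of Jerrum and Snir [12]; see also [13]. Slack rescaling requires versions of them that tolerate scalar multiplication. Hertrich and Stargalla [14] studied such circuits and proved exponential lower bounds for spanning tree and matching problems. To our knowledge, neither the improved inference times nor the optimal joint dependence on $T$ and $N$ was known.

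Section II fixes the problem and the model of computation. Section III presents the algorithms, Section IV gives the lower bounds, and Section V discusses their scope. The longer proofs are in the appendices.

## II. Loss Augmented Inference in a Nutshell

### A. The Inference Problem

Let $\Sigma=\{0,\dots,N-1\}$ with $N\ge2$. A labeling $z\in\Sigma^T$ has the score
$$S_g(z)=\sum_{t=1}^T g_t(z_{\max\{1,t-\ell\}},\dots,z_t).\tag{1}$$
A *window* is a position $t$ together with an argument of $g_t$. As in [4], the input $g$ assigns an arbitrary real number to each window.

By renaming the labels at each site, we may assume that the true labeling is $0^T$. The Hamming loss $\Delta(z)$ is then the number of nonzero labels in $z$. Given $h:\{0,\dots,T\}\to\mathbb R_{\ge0}$ and $\odot\in\{+,\cdot\}$, the task is to compute
$$F(g)=\max_{z\in\Sigma^T}\ S_g(z)\odot h(\Delta(z))\tag{2}$$
and a maximizer. This is problem (24) of [4], and it covers both rescaling methods. With
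$$L(k)=\max\{S_g(z):\Delta(z)=k\},$$
we have $F(g)=\max_k L(k)\odot h(k)$.

A Viterbi recursion whose state consists of the last $\ell$ labels and the current loss computes all $L(k)$ in $O(T^2N^{\ell+1})$ operations. For $\ell\ge2$, the smaller bound $O(T^2N^2\ell)$ is stated in [4]. The recursion behind it [4, Thm. 2] keeps only one prefix per last label and loss value, and it is not exact.

**Example 1.** Let $\ell=2$ and $T=N=3$. Put $g_1(1)=1$ and $g_3(2,1,1)=2$, and let all other scores be zero. Then $L(3)=2$. That recursion discards the prefix $(2,1)$ in favor of $(1,1)$ and obtains the value $1$.

### B. Pure Dynamic Programs

**Definition 1 (Pure dynamic program).** A *program* is an acyclic circuit whose inputs are variables and real constants. A gate with arguments $p',p''$ is either a *max gate* $\max\{p',p''\}$ or a *sum gate* $\lambda'p'+\lambda''p''$ with fixed $\lambda',\lambda''>0$. The *size* is the number of gates. A program *solves* (2) if its output equals $F(g)$ for every $g$.

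The program may depend on $T,N,\ell,h$, and $\odot$, and it may process the sites in any order. Viterbi's algorithm and its loss augmented version are programs in this sense.

A lower bound needs an assumption on the objective, since margin rescaling with affine $h$ costs only one Viterbi pass.

**Definition 2 (Selective objective).** The pair $(\odot,h)$ is *selective* if there are $\alpha,\beta\in\mathbb R$ and an integer $m\in[T/3,2T/3]$ with $h(m)>0$ such that $(\alpha+\beta k)\odot h(k)$ has its unique maximum over $\{0,\dots,T\}$ at $k=m$.

**Example 2.** Let $T\ge2$ and $m=\lfloor T/2\rfloor$. Slack rescaling with $h(k)=k^\gamma$ is selective for every $\gamma>0$, including the plain Hamming loss. Indeed, for $s=\gamma(k-m)/m$ we have $0\le h(k)\le h(m)e^s$. Hence $(1-s)h(k)<h(m)$ for $k\ne m$. Margin rescaling with strictly concave $h$ is selective as well: take $\beta=(h(m-1)-h(m+1))/2$.

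## III. Faster Inference for First-Order Chains

Throughout this section, $\ell=1$ and $N\le T$.

### A. Contracting the Trellis

The *trellis* has vertices $(t,j)$ in layers $t=1,\dots,T$, a source in layer $0$, and a sink in layer $T+1$. Arcs join consecutive layers and carry the corresponding scores, with weight zero into the sink. Labelings are source–sink paths.

We call the vertices $(t,0)$ *hubs*. The *degree* of a path is the number of hubs on it, not counting its first vertex. A labeling of loss $k$ thus has degree $T-k$.

Each layer contains only one hub, and the degree does not change while a path avoids the hubs. Such stretches can therefore be optimized once and reused for every loss value. To keep their number small, we cut them after at most $N$ sites.

The *cut layers* are $0$, $T+1$, and the multiples of $N$ between them. A *block* is the part of the trellis from one cut layer to the next, both included. The *terminals* are the hubs and all vertices of cut layers. There are at most $2T+2$ terminals, and at most $3N$ in a block.

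For distinct terminals $u,v$, let $E(u,v)$ be the largest weight of a path from $u$ to $v$ with no terminal in its interior, or $-\infty$ if there is none. Such a path lies in one block. Its degree is $\eta(v)$, where $\eta(v)=1$ for hubs and $\eta(v)=0$ otherwise. Let $K(v,q)$ be the largest weight of a path of degree $q$ from the source to $v$.

**Theorem 1.** *For every terminal $v$ other than the source,*
$$K(v,q)=\max_u\ \{K(u,q-\eta(v))+E(u,v)\},\tag{3}$$
*where $u$ ranges over the terminals in earlier layers that share a block with $v$. Algorithm 1 computes all $L(k)$ and solves (2) in $O(T^2N+TN^3)$ time and $O(T^2)$ working memory.*

---

**Algorithm 1** (Contracted Viterbi)

**Input:** scores $g$, function $h$, operation $\odot$
**Output:** an optimal labeling $z^*$ and its value

{Contraction}
1: **for** each terminal $u$ other than the sink **do**
2: &emsp;run Viterbi's recursion from $u$ to the next cut layer, never extending a path that has reached another terminal
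3: &emsp;record $E(u,v)$ for each terminal $v$ reached

{Recursion}
4: $K(\text{source},0)\leftarrow0$; all other entries are initially $-\infty$
5: **for** each further terminal $v$, in layer order, and $q=0,\dots,T$ **do**
6: &emsp;compute $K(v,q)$ by (3) and store a maximizing $u$

{Termination}
7: $L(k)\leftarrow K(\text{sink},T-k)$ for $k=0,\dots,T$
8: $k^*\leftarrow\arg\max_k L(k)\odot h(k)$

{Back-Tracking}
9: follow the stored terminals back from $(\text{sink},T-k^*)$
10: join consecutive terminals by paths attaining $E$ to obtain $z^*$
11: **return** $z^*$ and $L(k^*)\odot h(k^*)$

---

*Proof:* Splitting a path to $v$ at its last terminal before $v$ proves "$\le$" in (3). Concatenating paths that attain the two summands proves "$\ge$".

Each of the $O(T)$ passes in line 2 crosses at most $N$ layers, so the contraction costs $O(TN^3)$. There are $O(T^2)$ values $K(v,q)$, each with at most $3N$ candidates. The paths in line 10 are found by repeating line 2 between consecutive terminals, which costs $O(TN^2)$ in total. The table $E$, the table $K$, and one Viterbi pass need $O(TN)$, $O(T^2)$, and $O(N^2)$ memory, respectively. □

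**Remark 1.** The same argument applies to a loss that depends on a vector of counts $\sum_t\phi_t(z_t)$, provided each $\phi_t$ is constant outside a bounded number of labels. Declare these labels to be hubs. A path without interior terminals then changes the counts by an amount determined by its endpoints. If each partial sum takes at most $R$ values, the cost is $O(TNR+TN^3)$, compared with $O(TN^2R)$ in [5]. An example is the micro-averaged $F_\beta$ loss, whose hubs are the true label and the background label.

### B. Beyond Pure Dynamic Programming

The *matrix convolution* of size $(n,d)$ takes two sequences of $d$ matrices of size $n\times n$ over $\mathbb R\cup\{-\infty\}$ and returns
$$(A*B)_q(i,k)=\max_{q_1+q_2=q}\ \max_j\ \{A_{q_1}(i,j)+B_{q_2}(j,k)\},\qquad 0\le q<d.$$
Direct divide and conquer on the trellis leads to convolutions of size $(N,T)$. The next theorem reduces the effective size to $(N,T/N)$. We count operations on real numbers at unit cost, and $\tilde O$ hides powers of $\log T$.

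**Theorem 2.** *Suppose matrix convolutions can be computed exactly in expected time $O(n^\mu d^\nu)$, where $1\le\nu\le2\le\mu\le3$. Then a randomized algorithm with expected running time*
$$\tilde O\big(TN^\mu+N^\mu(T/N)^\nu\big)$$
*computes all $L(k)$ and a maximizer of (2) with probability at least $1-1/T$.*

The proof is in Appendix A.

**Corollary 1.** *For arbitrary real scores, (2) can be solved with probability at least $1-1/T$ in expected time $\tilde O(T^{1.999}N^{0.999}+TN^{2.998})$.*

*Proof:* By [6, Thm. 2], a Las Vegas algorithm computes the $(\min,+)$ product of two real $n\times n$ matrices in expected time $O(n^{2.998})$. Negation gives the $(\max,+)$ product, and a sufficiently negative number can stand for $-\infty$.

We apply the reduction of [15] with matrix entries. Let $r=\lceil\sqrt d\,\rceil$ and form the block matrices
$$X[s,t]=A_{sr+t},\qquad Y[t,q]=B_{q-t},$$
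where $0\le s,t<r$ and $0\le q<d+r$. Blocks with an index out of range are $-\infty$. If $Z$ is the $(\max,+)$ product of $X$ and $Y$, then
$$(A*B)_q=\max_s Z[s,q-sr]$$
entrywise. Computing $Z$ takes $O(r)$ square products of dimension $nr$. Theorem 2 therefore applies with $\mu=2.998$ and $\nu=1.999$. □

## IV. Matching Lower Bounds

**Theorem 3.** *Fix $\ell\ge1$. Let $T\ge72\ell$ and $N\ge2$, and let $(\odot,h)$ be selective. The smallest size of a program solving (2) is*
$$\begin{cases}\Theta\big(T^2N+TN^2\min\{T,N\}\big),&\ell=1,\\[2pt]\Theta\big(T^2N^{\ell+1}\big),&\ell\ge2.\end{cases}$$
*The implied constants depend only on $\ell$.*

The upper bounds follow from Section II-A and Theorem 1. Which table entries equal $-\infty$ does not depend on $g$, so these entries can be omitted from the circuit. For the lower bounds, we extract simpler maximization problems from (2).

### A. Restricting the Problem

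For a nonempty family $\mathcal A$ of subsets of a finite set, define
$$f_{\mathcal A}(x)=\max_{a\in\mathcal A}\sum_{e\in a}x_e.$$
Let $\operatorname{size}(\mathcal A)$ be the smallest size of a program for $f_{\mathcal A}$ whose only constant input is zero.

**Definition 3 (Realization).** On a chain of $T'$ sites, declare some windows *forbidden* and some *marked*, and prescribe the number of zeros. Each labeling with that many zeros and no forbidden window uses some set of marked windows. The family of these sets is *realized on $T'$ sites*.

**Proposition 1.** *Let $(\odot,h)$ be selective, and let $\mathcal A\ne\emptyset$ be realized on $T'\le T/3$ sites. Every program solving (2) has size at least $\operatorname{size}(\mathcal A)-1$.*

*Proof:* Take $m,\alpha,\beta$ from Definition 2, and let $m'$ be the common loss of the realizing labelings. We have $0\le m-m'\le T-T'$. By forbidding further windows, force $m-m'$ of the remaining sites to carry label $1$ and the others to carry $0$. Now $\mathcal A$ is realized on $T$ sites with loss $m$.

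If a program computes $f$ and $\bar g$ is fixed, then the directional derivative
$$g\mapsto\lim_{\varepsilon\downarrow0}\frac{f(\bar g+\varepsilon g)-f(\bar g)}{\varepsilon}$$
has a program of no larger size. To obtain it, replace the constant inputs by zero, and replace each max gate whose arguments differ at $\bar g$ by its larger argument. When $f$ is a maximum of affine functions, the derivative is the maximum of the linear parts of those that attain $f(\bar g)$.

Let $g^0$ give a window the score $\alpha/T$ if its last label is zero, and $\alpha/T+\beta$ otherwise. Then $S_{g^0}=\alpha+\beta\Delta$. The derivative of $F$ at $g^0$ is therefore $\kappa L(m)$, where $\kappa=1$ for addition and $\kappa=h(m)$ for multiplication.

Let $g^1$ be $-1$ on forbidden windows and zero elsewhere. Differentiating $\kappa L(m)$ at $g^1$ restricts its maximum to labelings without forbidden windows. Finally, set the unmarked variables to zero and divide by $\kappa$ with one more gate. The result computes $f_{\mathcal A}$. □

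### B. Two Hard Families

**Proposition 2.** *If every member of $\mathcal A$ has three elements and distinct members share at most one, then $\operatorname{size}(\mathcal A)\ge|\mathcal A|$.*

**Proposition 3.** *Let $r\ge6$, and let $W_0,\dots,W_{r-1}$ be disjoint sets with $|W_0|=R$ and $|W_1|=\dots=|W_{r-1}|=M\ge R\ge1$. Let $\mathcal A$ consist of the arc sets of all directed cycles $w_0\to w_1\to\dots\to w_{r-1}\to w_0$ with $w_t\in W_t$. Then $\operatorname{size}(\mathcal A)\ge rRM^2/6$.*

Appendix B proves both propositions. Appendix C realizes such families in chains and completes the proof of Theorem 3. Cycles give the term $TN^2\min\{T,N\}$, and triples give the terms $T^2N$ and $T^2N^{\ell+1}$.

The constructions also explain the role of the order. A first-order chain forgets its previous label whenever it agrees with the truth. A chain of higher order can carry a label across an agreement, so it can retain information while accumulating loss at either of two rates.

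## V. Conclusion and Discussion

We have determined, up to constant factors, the smallest pure dynamic program for loss augmented inference on chains of every fixed order and for every selective objective. At order one, the Loss Augmented Viterbi algorithm is optimal precisely when $N=O(1)$ or $N=\Omega(T)$. Between these regimes Algorithm 1 is faster, with the largest gain at $N\approx\sqrt T$, where the cost falls from $T^3$ to $T^{2.5}$. At higher orders, the standard recursion with an error counter is optimal.

The lower bounds concern the position-dependent scores of [4]. If all sites share one transition matrix, the algorithms still apply, but we do not know whether they are optimal. The restriction to pure dynamic programs is necessary, as Corollary 1 shows, although that algorithm inherits very large constants from [6]. Our comparisons are asymptotic operation counts, and we report no experiments.

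## Appendix A: Proof of Theorem 2

*Proof:* We thin out the terminals in stages and store the best weight for each degree between those that remain.

**Step 1: Initial weights.** Run all Viterbi passes of a block together. Keep a matrix with a row for each terminal of the block and a column for each vertex of the current layer. Advancing by one layer takes $O(1)$ products of $N\times N$ matrices, which are convolutions with $d=1$. At each terminal $v$, record its column in $E$, reset the column to $-\infty$, and set the entry $(v,v)$ to zero. This computes $E$ in expected time $O(TN^\mu)$.

**Step 2: Levels.** Let $H=\lceil\log_2T\rceil$. For $0\le i\le H$, partition $\{1,\dots,2^H\}$ into consecutive intervals of length $2^i$. At level zero, each site represents itself. Each longer interval inherits the representative of one of its halves by an independent fair coin. Within a level, the representatives are independent and uniform in their intervals. Level $H+1$ has no representatives.

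The cut layers of level $i$ are $0$, $T+1$, and the multiples of $2^iN$ between them. They define the blocks of that level. Let $V_i$ contain the vertices of these layers and the hubs at the level-$i$ representatives not exceeding $T$. Then $V_0$ is the set of terminals, $V_{i+1}\subseteq V_i$, and $V_{H+1}$ consists of the source and the sink. Put $d_i=\lceil4\cdot2^i\ln T\rceil$.

**Step 3: Recursion.** We compute values $M^i_q(u,v)$ for $0\le q\le d_i$ and $u,v\in V_i$ in a common level-$i$ block, with $u$ in an earlier layer. Initially $M^0_{\eta(v)}(u,v)=E(u,v)$, and the other values are $-\infty$.

Consider a block of level $i+1$, and let $W$ be the set of vertices of $V_i$ in it. Form matrices $A_0,\dots,A_{d_{i+1}}$ on $W$ from the available values $M^i$, with $A_0(u,u)=0$ and $-\infty$ in all remaining entries. Square this sequence $\lceil\log_2|W|\rceil$ times under $*$. Its restriction to $V_{i+1}$ defines $M^{i+1}$ in the block. For $L(k)$ we return $M^{H+1}_{T-k}(\text{source},\text{sink})$.

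**Step 4: Correctness.** By induction, every finite value is the weight of a path with the indicated endpoints and degree. No output is therefore too large.

For each $k$, fix a path attaining $L(k)$, independently of the coins. Its *level-$i$ pieces* are its subpaths between consecutive vertices of $V_i$. If a piece has degree greater than $d_i$, then some $d_i$ consecutive hubs of the path contain no level-$i$ representative. For a fixed set of $d_i$ hubs, of which $c_I$ lie in the interval $I$, this has probability
$$\prod_I(1-c_I2^{-i})\le e^{-d_i/2^i}\le T^{-4}.$$
There are $T+1$ paths, at most $T$ starting hubs, and $H\le T-1$ levels to consider. The levels $0$ and $H+1$ cannot fail, since $d_0\ge1$ and $d_{H+1}\ge T$. With probability at least $1-1/T$, every level-$i$ piece thus has degree at most $d_i$, for all $i$.

On this event, the entry of $M^i$ corresponding to a level-$i$ piece is at least the weight of the piece. This holds for $i=0$ by the definition of $E$. A piece of level $i+1$ lies in one block and consists of fewer than $|W|$ pieces of level $i$. Each of its subpaths has degree at most $d_{i+1}$, so the repeated squaring includes this concatenation. At level $H+1$ the piece is the whole path, and all outputs are correct.

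**Step 5: Running time.** If $2^iN\le T$, there are $O(T/(2^iN))$ blocks of level $i+1$. Each contains at most three level-$i$ cut layers and $2N$ further representatives, so $|W|\le5N$. As $\nu\ge1$, the cost of the stage is
$$\tilde O\Big(\frac{T}{2^iN}\,N^\mu2^{i\nu}\Big)\le\tilde O\big(N^\mu(T/N)^\nu\big).$$
If $2^iN>T$, there is one block, with $|W|=O(T/2^i)$. Its cost $\tilde O((T/2^i)^\mu2^{i\nu})$ obeys the same bound because $\mu\ge\nu$.

To recover a path, retain the intermediate sequences and undo the squarings. In a convolution of size $(n,d)$, an entry is split by scanning $O(nd)$ candidates. The path visits no vertex twice, so at most $n$ off-diagonal entries per convolution need splitting. This costs $O(n^2d)$, which is within the bound for that convolution. Finally, expand the entries of $E$ as in Algorithm 1. □

## Appendix B: Proofs of Propositions 2 and 3

Fix a program for $f_{\mathcal A}$ whose only constant input is zero. Write $\chi_a$ for the incidence vector of $a$, and let $\mathcal P=\operatorname{conv}\{\chi_a:a\in\mathcal A\}$.

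A *selection* chooses one argument at each max gate. Under a selection, every node computes a linear form with nonnegative coefficients. This form is everywhere at most the true value of the node, and at each input some selection attains the true output. Hence the coefficient vectors obtainable at the output have convex hull $\mathcal P$. Each $\chi_a$ is a vertex of $\mathcal P$, so it is obtained by some selection. We fix one such selection for every $a$.

Let $c_a(p)$ be the resulting coefficient vector at node $p$. Call $p$ *active for $a$* if it has a path to the output that enters max gates only through selected arguments. Supports can only grow along such a path. In particular, $\operatorname{supp}c_a(p)\subseteq a$ whenever $p$ is active for $a$.

**Lemma 1.** *If $p$ is active for $a$ and $b\in\mathcal A$, then there is $\varepsilon>0$ with*
$$\chi_a+\varepsilon\,(c_b(p)-c_a(p))\in\mathcal P.$$

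*Proof:* Put $\delta=c_b(p)-c_a(p)$, and take a path $p=p_0,\dots,p_s$ to the output as above. We claim that there are $\varepsilon_i>0$ with
$$p_i(x)\ge\langle c_a(p_i)+\varepsilon_i\delta,x\rangle\quad\text{for all }x.$$
For $i=0$, take $\varepsilon_0=1$. A max gate preserves the inequality. At a sum gate $\lambda'p_i+\lambda''p''$, use $p''(x)\ge\langle c_a(p''),x\rangle$ and take $\varepsilon_{i+1}=\lambda'\varepsilon_i$.

At the output we obtain a linear form that is everywhere at most $f_{\mathcal A}$. By the separation theorem, its coefficient vector lies in $\mathcal P$. □

*Proof of Proposition 2:* Assign to $a$ the first active node, in a topological order, whose support has at least two elements. This is a sum gate whose arguments $p',p''$ have distinct singleton supports.

Suppose $b$ is assigned the same gate, and let $\operatorname{supp}c_b(p')=\{e'\}$ and $\operatorname{supp}c_b(p'')=\{e''\}$. If $e'\notin a$, Lemma 1 at $p'$ gives a point of $\mathcal P$ that is supported in $a\cup\{e'\}$ and is positive at $e'$. Some member of $\mathcal A$ then consists of $e'$ and two elements of $a$, which is impossible.

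Thus $e'\in a$, and likewise $e''\in a$. Both belong to $b$, so $a=b$. The assignment is therefore injective. □

*Proof of Proposition 3:* For a vector $c$ on the arcs, let $\partial c$ give the outflow minus the inflow at each vertex. The map $\partial$ vanishes on $\mathcal P$. By Lemma 1, $\partial c_a(p)$ is the same for all $a$ for which $p$ is active. Denote its support by $U(p)$. Every cycle for which $p$ is active passes through all of $U(p)$.

Call a sum gate with arguments $p',p''$ *heavy* if it is active for some cycle and $|U(p')\cup U(p'')|\ge3$. These vertices lie on a common cycle and hence in different sets $W_t$. A heavy gate is consequently active for at most $|\mathcal A|/(RM^2)$ cycles.

Now fix a cycle $a$, and take all supports under its selection. Let $p^*$ be the first active node whose support has more than $r/3$ arcs. It is a sum gate, and its support has at most $2r/3\le r-2$ arcs.

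For each arc $e$ in this support, follow a selected path from the input $x_e$ to $p^*$. Let $p$ be the first node on it whose support is not $\{e\}$. Then $p$ is a sum gate. One argument $p'$ has support $\{e\}$, and the support of the other argument $p''$ contains a different arc. The set $U(p')$ consists of the two endpoints of $e$.

Suppose $U(p'')\subseteq U(p')$. Flow conservation at the other vertices of the cycle forces $c_a(p'')$ to be constant on the $r-1$ arcs of $a\setminus\{e\}$, and this constant is positive. These arcs would all lie in the support of $p^*$, a contradiction. Hence $p$ is heavy.

A gate arises in this way from at most two arcs $e$. Every cycle thus has at least $r/6$ active heavy gates. Counting pairs of a cycle and an active heavy gate gives at least $rRM^2/6$ gates. □

## Appendix C: Proof of Theorem 3

*Proof:* By Proposition 1, it suffices to realize suitable families on at most $T/3$ sites. Every rule below involves at most $\ell+1$ consecutive sites, so it can be imposed by forbidding windows. Exponents on labels denote repetition.

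For $\ell=1$ we use two pieces with parameters $(n,D)$. Each has $Dn+1$ sites, numbered from one.

- The *opening piece* admits the words $0^{Di}\,i^{D(n-i)+1}$ for $1\le i\le n$. Its first label is zero and its last is nonzero. Nonzero labels repeat, and a zero may be followed by $i\neq0$ only if the zero is at site $Di$.
- The *closing piece* admits the words $i^{Di}\,0^{D(n-i)+1}$ for $1\le i\le n$. Its first label lies in $\{1,\dots,n\}$. Every label repeats, except that a label $i\ne0$ at site $Di$ is followed by zero.

An opening word with label $i$ and a closing word with label $i'$ together contain
$$Dn+1+D(i-i')\tag{4}$$
zeros.

**Case 1: $\ell=1$, the term $TN^2\min\{T,N\}$.**

Let $r=\lfloor T/12\rfloor\ge6$, $M=N-1$, and $R=\min\{r,M\}$. Place $r-1$ sites with arbitrary nonzero labels between an opening and a closing piece with parameters $(R,1)$. The length is $2R+r+1\le T/3$.

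Prescribe $R+1$ zeros, which by (4) is equivalent to $i=i'$. Mark the admissible windows of the $r$ transitions leading from the end of the opening piece to the start of the closing piece. This realizes the family of Proposition 3, with the two end layers identified as $W_0$. The resulting bound is
$$rRM^2/6=\Omega(TN^2\min\{T,N\}).$$

**Case 2: $\ell=1$, the term $T^2N$.**

For $N>T/45$ this term follows from Case 1.

For $N=2$, let $d=\lfloor T/9\rfloor-1$ and concatenate three sections of $d+1$ sites. Each section starts with $0$ and ends with $1$, and within it a $1$ is followed by a $1$. Mark the windows $(0,1)$ and prescribe $d+2$ zeros. This gives $\binom{d+1}2=\Omega(T^2)$ triples. Any two windows of a triple determine the third, so Proposition 2 applies.

For $3\le N\le T/45$, let $n=\lfloor(N-1)/2\rfloor$ and $d=\lfloor T/(45n)\rfloor$. A *section* now consists of frames $0,\dots,d-1$ of $2n+1$ sites each, with the following rules.

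1. The first site carries a label in $\{1,\dots,n\}$.
2. A label $i\in\{1,\dots,n\}$ repeats, except that it is replaced by zero at site $2i$ of each frame.
3. A zero at site $2i$ of a frame is followed either by $i$ or by a label $n+j$ with $1\le j\le n$. Windows of the second kind are marked.
4. Labels above $n$ repeat, and the last site carries such a label.

A labeling of a section is specified by its first label $i$, its last label $n+j$, and the frame $q$ in which it switches. It has $q+1$ zeros and uses one marked window, which identifies $(q,i,j)$.

Place three sections between an opening and a closing piece with parameters $(n,2d)$. The first section starts with the last label of the opening piece. The site after a section ending in $n+j$ carries $j$. The total length is $10nd+3d+2\le15nd\le T/3$.

Prescribe $2nd+d+3$ zeros. If the switches occur in frames $q_1,q_2,q_3$, then by (4) this condition reads
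$$2d(i-i')+\big(q_1+q_2+q_3-(d-1)\big)=0.$$
The second summand has absolute value less than $2d$, so both summands vanish. Naming the marked windows of the three sections $A$, $B$, and $C$, we have realized the triples
$$\{A_{q_1}(i,j),\ B_{q_2}(j,k),\ C_{q_3}(k,i)\},\qquad q_1+q_2+q_3=d-1.\tag{5}$$
Any two elements determine the third. Proposition 2 gives the bound $n^3\binom{d+1}2=\Omega(T^2N)$.

**Case 3: $\ell\ge2$.**

Identifying input variables turns a program for order $\ell$ into one for order one. This settles $N=2$.

For $N\ge3$, choose disjoint sets $P,Q$ of $M=\lfloor(N-1)/2\rfloor$ nonzero labels each. Let $d=\lfloor T/(9\ell)\rfloor$, and use three zones of $\ell d$ sites. Reading $z_t=0$ for $t\le0$, impose the following rules.

1. In the first zone, $z_t=z_{t-\ell}$, except that $z_t$ may also be any label of $P$ when $\ell\mid t$ and $z_{t-\ell}=0$. The last label lies in $P$.
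2. In the second zone, $z_t=z_{t-\ell}$, with two exceptions when $z_{t-\ell}\notin Q$. If $z_{t-1}\in P$, then $z_t$ may also be any label of $Q$. If $z_{t-1}\in Q$, then $z_t$ must be a label of $Q$. The last $\ell$ labels lie in $Q$.
3. In the third zone, $z_t\in\{0,z_{t-\ell}\}$, a zero is followed by a zero, and the last label is zero.

An admitted labeling has a label $j_0\in P$ at the sites $t_1,t_1+\ell,\dots,t_2$. It repeats a word $j_1\dots j_\ell\in Q^\ell$ periodically on the sites $t_2+1,\dots,t_3$ and is zero elsewhere. Here $t_1$ and $t_2$ are multiples of $\ell$, and
$$\ell\le t_1\le\ell d\le t_2<2\ell d\le t_3<3\ell d.$$
All $\ell d^3M^{\ell+1}$ choices occur. The loss is
$$\frac{t_2-t_1}{\ell}+1+t_3-t_2.\tag{6}$$
It takes at most $3\ell d$ values, so some value is shared by at least $d^2M^{\ell+1}/3$ labelings. Prescribe that value.

Mark the windows that consist of zeros followed by one label of $P$, and those of the forms $PQ^\ell$ and $Q^\ell0$. Every admitted labeling uses exactly three marked windows, ending at $t_1$, $t_2+\ell$, and $t_3+1$. They determine, respectively,
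$$(t_1,j_0),\qquad(t_2,j_0,j_1,\dots,j_\ell),\qquad(t_3,j_1,\dots,j_\ell).$$
For the last of these, the phase of the periodic word is known because $\ell\mid t_2$.

Any two of the windows thus determine all the labels $j_0,\dots,j_\ell$ and two of the positions. Since $\ell\ge2$, each of $t_1,t_2,t_3$ has a nonzero coefficient in (6), so the third position is determined as well. Proposition 2 gives the bound $d^2M^{\ell+1}/3=\Omega(T^2N^{\ell+1})$. □
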